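# Finding Stationary Points in Structured $\mathcal H_\infty$ Control Is PLS-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

Structured $\mathcal H_\infty$ synthesis is solved in practice by local search, and existing theory bounds the work needed to reach a $(\delta,\epsilon)$-stationary point by polynomials in $1/\delta$ and $1/\epsilon$. We determine the complexity of this task for static output feedback. First, we prove that it is PLS-complete, even when the model and a stabilizing gain are given and there is one measured output. A polynomial-time algorithm for it would therefore solve every polynomial local search problem. Finding a stationary point in the connected component of the initial gain is PSPACE-hard. Next, we show that the optimal number of finite-precision cost evaluations is $J(K^0)/(\delta\epsilon)$, up to logarithms and factors polynomial in the number of gains. The lower bounds come from a simulation theorem that turns a clocked digital machine into the $\mathcal H_\infty$ landscape of a linear plant.

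## 1 Introduction

Designing a controller of fixed structure is a nonconvex problem, and standard solvers such as `Hinfstruct` and HIFOO aim for local solutions [2, 4]. Guo, Keivan, Dullerud, Seiler and Hu [10] gave this practice a complexity guarantee. For static output feedback with $d$ gains and Lipschitz constant $L$, they showed that a derivative-free method reaches a $(\delta,\epsilon)$-stationary point after $O(d^{3/2}L^3\delta^{-1}\epsilon^{-4})$ evaluations of the $\mathcal H_\infty$ norm. They left tightness open and conjectured that further properties of the cost would give better bounds. Two questions follow.

- **Is local synthesis tractable?** For state feedback, every stationary point is globally optimal [9], and the problem has a convex reformulation. For output feedback, the cost is still an explicit semialgebraic function. One might hope to find a stationary point in time polynomial in the plant size and $\log(1/(\delta\epsilon))$.
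- **What is the optimal rate?** Lower bounds for general nonsmooth functions do not settle this, because their hard instances are not known to be $\mathcal H_\infty$ costs.

We answer both questions.

1. *Model-based setting.* Finding a $(\delta,\epsilon)$-stationary point is PLS-complete, and finding one in the component of the initial gain is PSPACE-hard (Theorem 3.4). On explicit plants, every method that moves along stabilizing segments needs exponentially many steps (Corollary 3.6). The last statement uses no complexity assumption.
2. *Model-free setting.* The rate $1/(\delta\epsilon)$ is attainable (Theorem 3.3), and no randomized algorithm using finite-precision cost values can improve either exponent (Theorem 4.1).

**More discussions on related work.** Unconstrained static output-feedback stabilization was recently proved NP-hard [1, 3, 19] and $\exists\mathbb R$-complete [18]. These results do not cover our problem, in which a stabilizing gain is given and a solution always exists. Like [18, 19], we place separate constraints at separate frequencies of an affine family of polynomials. Those papers track root locations. We must also control the cost gradient at every stabilizing gain, with exponentially small interference between frequencies.

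Weak convexity of the cost was established in [23]. Rates for state feedback and for dynamic output feedback appear in [22] and [21]. For general Lipschitz functions, the zeroth-order rate $d\delta^{-1}\epsilon^{-3}$ is due to [16], and high-dimensional first-order lower bounds are given in [15, 17]. Our upper bound adapts the cutting-plane method of [5], with bisection as in [14]. The main novelty here is in the lower bounds.

Finding stationary points is PLS-complete for general smooth functions on unbounded domains [12]. On boxes it is complete for $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$, even for quadratics [6, 7]. We know of no earlier hardness result for finding stationary points of an $\mathcal H_\infty$ cost. Our construction uses an angle-doubling chain, in the spirit of Nesterov's Chebyshev–Rosenbrock functions [11].

## 2 Preliminaries and Problem Formulation

### 2.1 Notation

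The norm $\|\cdot\|$ is Euclidean for vectors, Frobenius for gains, and spectral for other matrices. We write $\mathbb B_r(K)$ for a closed ball, $\mathrm i=\sqrt{-1}$, and $\mathbb T^q=(\mathbb R/2\pi\mathbb Z)^q$. A function $f$ is $\rho$-weakly convex if $f+\frac\rho2\|\cdot\|^2$ is convex.

### 2.2 Static output feedback $\mathcal H_\infty$ control

We use the setting of [10]:
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t,\qquad u_t=-Ky_t .$$
The state has dimension $n_x$, and $K\in\mathbb R^{n_u\times n_y}$ has $d=n_un_y$ entries. Let $\mathcal K$ be the set of gains for which $A-BKC$ is Schur stable. The cost is
$$J(K)=\max_{|z|=1}\big\|(Q+C^{\mathsf T}K^{\mathsf T}RKC)^{1/2}(zI-A+BKC)^{-1}\big\|\tag{1}$$
on $\mathcal K$, and $+\infty$ elsewhere.

**Assumption 2.1.** $Q$ and $R$ are positive definite, $C$ has full row rank, and some $K^0\in\mathcal K$ is given.

Under this assumption, $J$ is locally Lipschitz on $\mathcal K$ and has compact sublevel sets [10, Section 3.1]. Let $\partial J$ be the Clarke subdifferential, and put
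$$\partial_\delta J(K)=\operatorname{conv}\bigcup_{K'\in\mathbb B_\delta(K)\cap\mathcal K}\partial J(K').$$
A gain $K\in\mathcal K$ is *$(\delta,\epsilon)$-stationary* if $\operatorname{dist}(0,\partial_\delta J(K))\le\epsilon$.

We call $\delta$ *admissible* if $J\le2J(K^0)$ on $\mathbb B_\delta(K)$ whenever $J(K)\le J(K^0)$. The radius used in [10, Theorem 3.7] is admissible. Throughout, $L,\rho\ge1$ are such that $J$ is $L$-Lipschitz and $\rho$-weakly convex on each ball contained in $\{J\le2J(K^0)\}$.

### 2.3 Local search

An instance $\mathcal I$ of LocalOpt consists of a string $v^0$ and Boolean circuits
$$\mathsf S:\{\pm1\}^n\to\{\pm1\}^n,\qquad \mathsf V:\{\pm1\}^n\to\{0,\dots,T\}.$$
A *solution* is a string $v$ with $\mathsf V(\mathsf S(v))\le\mathsf V(v)$. The number $T$ may be exponential in the encoding length $|\mathcal I|$. The class PLS consists of the search problems that reduce to LocalOpt in polynomial time [13, 6].

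We may assume that $\mathsf S$ fixes every solution. Let $\operatorname{end}(v)$ be the solution reached by iterating $\mathsf S$ from $v$. Computing $\operatorname{end}(v^0)$ is PSPACE-hard [20]: let $v$ hold a configuration of a polynomial-space machine and a step counter, and let $\mathsf V$ return the counter.

### 2.4 Problem formulation: two forms of access

1. *Model-based.* The input to **Stationary-$\mathcal H_\infty$** is a rational tuple $(A,B,C,Q,R,K^0,\delta,\epsilon)$, written in binary, that satisfies Assumption 2.1. The output is any rational $(\delta,\epsilon)$-stationary point.
2. *Model-free.* The algorithm receives $K^0,\delta,\epsilon,L,\rho$ and a *$\kappa$-oracle*. For any gain, stabilizing or not, this oracle returns $\min\{J(K),1/\kappa\}$ with error at most $\kappa$. For small $\kappa$, it satisfies the inexact-oracle condition of [10, Eq. (18)].

## 3 Main Results

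All proofs are in the supplementary material.

### 3.1 Optimization landscape

We first show that $1/J$ can imitate a minimum of smooth functions on a torus.

**Definition 3.1.** A *landscape* with parameter $\Lambda\ge q$ consists of scales $s_j\in(0,1]$, one for each angle of $\mathbb T^q$, and finitely many $C^1$ functions $F_0,F_1,\dots$ on $\mathbb T^q$. We require that $F_0\le3$, and that $|F_a|$, $\|\nabla F_a\|$ and the Lipschitz constant of $\nabla F_a$ are at most $\Lambda$. Each $F_a$ depends only on the angles in a nonempty set $I_a$. Put $F=\min_aF_a$ and $\bar s_a=\max_{j\in I_a}s_j$.

A point $\phi$ is *mobile* if some $u$ with $|u_j|\le s_j$ for all $j$ satisfies
$$\langle\nabla F_a(\phi),u\rangle\ge\bar s_a/\Lambda\quad\text{whenever }F_a(\phi)\le4 .$$

**Theorem 3.2.** *There is a polynomial $P=P(\Lambda)$ with the following property. Given a landscape and a point $\phi^0$ with $F(\phi^0)\ge2$, set*
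$$\delta=\frac1{8P^2},\qquad\epsilon=\frac{\min_js_j}{64P}.$$
*Then there are a rational plant with $n_y=1$ and $n_u=3q$, a rational $K^0\in\mathcal K$, and a continuous map $\phi:\mathcal K\to\{F\ge-1\}$ with $\|\phi(K^0)-\phi^0\|\le1/P$. Each $\phi_j(K)$ is the polar angle of two entries of $K$, and the following statements hold.*

1. *If $K$ is $(\delta,\epsilon)$-stationary, then $\phi(K)$ is not mobile.*
2. *Assumption 2.1 holds, $\frac14\le J(K^0)\le1$, $\delta$ is admissible, $L=O(P)$ and $\rho=O(P^2)$. The entries of $A,B,C$ have modulus at most $2$.*
3. *Suppose that $|I_a|=O(1)$ and that $F_a,\nabla F_a,\phi^0$ can be approximated in polynomial time. Then the construction time and $\max_{|z|=1}\|(zI-A+BK^0C)^{-1}\|$ are polynomially bounded in $\Lambda$, the number of functions, and $\log(1/\epsilon)$.*

### 3.2 Warm-up: an upper bound

**Theorem 3.3.** *Let $\delta$ be admissible, and let $b$ be the encoding length of $K^0,\delta,\epsilon,L,\rho$ and $\lceil J(K^0)\rceil$. A deterministic algorithm finds a $(\delta,\epsilon)$-stationary point of cost at most $J(K^0)$ using*
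$$\Big(1+\frac{J(K^0)}{\delta\epsilon}\Big)\operatorname{poly}(d,b)\tag{2}$$
*bit operations and cost evaluations of accuracy $2^{-\operatorname{poly}(d,b)}$. All queries are stabilizing, as are the segments between consecutive iterates. Moreover, Stationary-$\mathcal H_\infty$ belongs to PLS.*

### 3.3 Analysis for the model-based case

**Theorem 3.4.** *Stationary-$\mathcal H_\infty$ is PLS-complete. More precisely, a LocalOpt instance $\mathcal I$ can be converted in polynomial time into a single-output instance with $\frac14\le J(K^0)\le1$, admissible $\delta$, and*
$$L,\ \rho,\ 1/\delta\le\operatorname{poly}(|\mathcal I|),\qquad 1/\epsilon\le T\operatorname{poly}(|\mathcal I|),$$
*for which the following two statements hold.*

1. *At every $(\delta,\epsilon)$-stationary point $K$, the signs of $n$ designated entries of $K$ form a solution of $\mathcal I$.*
2. *If $K$ also lies in the connected component of $\mathcal K$ containing $K^0$, this solution is $\operatorname{end}(v^0)$. Finding such a $K$ is therefore PSPACE-hard.*

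The reduction preserves $T$ up to a factor polynomial in $|\mathcal I|$, so it also constrains the exponents in (2).

**Corollary 3.5.** *Suppose all instances with $J(K^0)\le1$ and admissible $\delta$ can be solved in time $\delta^{-\alpha}\epsilon^{-\beta}$ times a polynomial in the input length, where $\alpha,\beta\ge0$. Then LocalOpt can be solved in time $T^{\min\{\alpha,\beta\}}\operatorname{poly}(|\mathcal I|)$.*

**Corollary 3.6.** *For every $T\ge2$ there is an explicit single-output instance with $J(K^0)\le1$, admissible $\delta$, and $n_x,n_u,L,1/\delta,1/(T\epsilon)\le\operatorname{polylog}T$, on which every polygonal path in $\mathcal K$ from $K^0$ to a $(\delta,\epsilon)$-stationary point has at least $2T$ segments.*

We comment on these results below.

**Scope:** Statement 1 of Theorem 3.4 covers all stationary points, including saddle points and those in other components. A stabilizing gain within distance $\delta$ of a Clarke stationary point is $(\delta,0)$-stationary. Hence it is PLS-hard even to find a stabilizing gain within inverse-polynomial distance of any local minimizer.

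**Feasibility:** Corollary 3.6 allows any amount of model knowledge and computation per step. It applies to Algorithm 1 of [10] on the event used in its analysis, since each step then stays in a stabilizing ball [10, Remark 3.5 and Lemma B.3].

**Conditioning:** The hard plants have bounded entries, and their initial closed-loop poles are an inverse-polynomial distance from the unit circle. Their weights penalize the measured output heavily and everything else exponentially lightly. PLS-hardness also holds for $Q=R=I$, at the price of an exponentially large initial cost (Remark A.2).

**Proof idea:** The gains represent a train of geared wheels and two banks of wires. The cost falls when the slowest wheel advances, which forces the fastest wheel to turn. The fastest wheel clocks the banks, and they alternately apply $\mathsf S$. The machine can jam only when it holds a solution. Since the available slope is about $1/T$, a small interaction between fast and slow variables could create spurious stationary points. The scales in Definition 3.1 keep these interactions under control.

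## 4 Query Complexity for the Model-Free Case

With black-box gates, the same construction gives an unconditional lower bound for arbitrary algorithms.

**Theorem 4.1.** *For every $T\ge2$ and $\kappa\in(0,1)$, there is a family of single-output instances with $\kappa$-oracles, $n_u=O(\log T)$, $\frac14\le J(K^0)\le1$, admissible $\delta$, and*
$$L,\ \rho,\ 1/\delta,\ 1/(T\epsilon)\le\operatorname{polylog}T,$$
*where these parameters do not depend on $\kappa$. Any randomized algorithm that finds a $(\delta,\epsilon)$-stationary point with probability at least $1/2$ on each instance needs at least $T/2-1$ queries in the worst case.*

For small $\kappa$, Theorem 3.3 solves these instances with $T\operatorname{polylog}T$ queries. Moreover, the substitution
$$(B,R,K^0,\delta,\epsilon)\mapsto(cB,\ c^2R,\ K^0/c,\ \delta/c,\ c\epsilon)\tag{3}$$
replaces $J(K)$ by $J(cK)$ and gives an equivalent problem. Thus both exponents in (2) are optimal.

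## 5 Conclusion and Future Work

Local structured $\mathcal H_\infty$ synthesis is as hard as general local search, and its optimal dependence on accuracy is $1/(\delta\epsilon)$. We have not optimized the dependence on $d$. Theorem 4.1 concerns cost values of arbitrary finite precision, and does not cover exact real values or full trajectories. It also remains open whether PLS-hardness persists when $Q=R=I$ and both the plant entries and $J(K^0)$ are polynomially bounded.

# Supplementary Material

## A Detailed Proofs

### A.1 Realizing parabolic constraints by a plant

**Lemma A.1.** *Let $P\ge2$ and $\theta,\vartheta\in(0,1)$. Consider pieces $g_\nu=\ell_\nu+\sigma_\nu\beta_\nu^2$ on $\mathbb R^d$, for $1\le\nu\le N$. Here $\ell_\nu$ is affine with coefficients of total modulus at most $P$, $|\sigma_\nu|\le P$, and $\beta_\nu$ is zero or a coordinate function. Assume the list contains the box pieces $10\pm K_l$ for all $l$, with $\beta_\nu=0$. Put*
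$$G=\min_\nu g_\nu,\qquad |W|_\nu=|\langle\nabla\ell_\nu,W\rangle|+|\beta_\nu(W)|.$$
*There is a rational plant with $C=e_1^{\mathsf T}$, $n_u=d$, $Q,R\succ0$, and entries of $A,B$ of modulus at most $2$, such that:*

*(i) $\{G\ge\theta\}\subset\mathcal K$, and $|1/J-G|\le\theta$ on $\mathcal K$.*

*(ii) If $J$ is differentiable at $K\in\mathcal K$, then some $\nu$ satisfies $g_\nu(K)\le G(K)+\theta$ and*
$$|\langle\nabla(1/J)(K)-\nabla g_\nu(K),W\rangle|\le\theta|W|_\nu+\vartheta\quad\text{for all }\|W\|\le1 .$$

*(iii) On each ball in $\{J\le200\}$, $J$ is $O(P)$-Lipschitz and $O(P^2)$-weakly convex.*

*Given approximations of the coefficients, the construction takes time $\operatorname{poly}(N,P,1/\theta,\log(1/\vartheta))$. The same bound holds for the closed-loop resolvent on the unit circle when $J\le200$.*

*Proof.* For an integer $D$, set
$$w(x)=\cos^{2D}(x/2),\quad M=2(N+1)(D+1),\quad c_w=\frac D{4M^2},\quad\omega_\nu=\frac{\pi\nu}{N+1},\quad\gamma_\nu=c_w-\tfrac12-\sigma_\nu .$$
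The notation $O_*$ hides fixed polynomials in $P$ and $M$. Take $\lambda=\theta/(PM)^{c}$, where $c$ is a large absolute constant, and $\eta=\lambda^5\vartheta$. We may assume these numbers are rational. Define
$$f_\nu(K,\omega)=w(\omega-\omega_\nu)\Big[1-\lambda^2\ell_\nu(K)-\lambda\beta_\nu(K)\big(\mathrm i+\gamma_\nu M\sin(\omega-\omega_\nu)\big)\Big].$$
The sum $\sum_\nu\big(f_\nu(K,\omega)+\overline{f_\nu(K,-\omega)}\big)$ is a trigonometric polynomial of degree at most $D+1$. Its coefficients are real and affine in $K$. Round them to rationals, call the result $f$, and put
$$E(K,\omega)=e^{\mathrm iM\omega}-f(K,\omega).$$
With $z=e^{\mathrm i\omega}$, the function $\chi_K(z)=z^{D+1}E$ is a real monic polynomial of degree $n_x=M+D+1$. Write its nonleading coefficients, in descending order, as $a(K)=a^0+BK$. Let $A_0$ be the upper shift matrix, and set
$$A=A_0-a^0e_1^{\mathsf T},\qquad Q=\frac{\lambda^4}{n_x}e_1e_1^{\mathsf T}+\eta^2I,\qquad R=\eta^2I .$$
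Then $\chi_K$ is the characteristic polynomial of $A-BKC$.

By symmetry it suffices to consider $\omega\in[0,\pi]$. *Band $\nu$* is the interval $|\omega-\omega_\nu|\le\pi/(2N+2)$. On it, put $t=M(\omega-\omega_\nu)$, and let a prime denote $\partial_t$. We have $e^{\mathrm iM\omega_\nu}=1$, and $w(x)\le e^{-Dx^2/4}$ for $|x|\le\pi$. Thus, for some $D=O(N^2\log(NP/(\theta\vartheta)))$ and sufficiently fine rounding, on band $\nu$ we have
$$E=e^{\mathrm it}-f_\nu+\varepsilon_0(\omega)+\sum_lK_l\varepsilon_l(\omega),\qquad\sum_{l\ge0}\|\varepsilon_l\|_{C^2}\le\eta .\tag{A.1}$$
Outside the bands, $E$ equals $e^{\mathrm iM\omega}$ up to an error of the same form. Bounding Fourier coefficients by suprema shows that the entries of $a^0$ have modulus at most $2$, and those of $B$ are $O_*(\lambda)$.

**Step 1: stabilizing gains are bounded.** If $|z_0|<1=|z|$, then $\operatorname{Re}\frac z{z-z_0}\ge\frac12$. So for $K\in\mathcal K$, the argument of $\chi_K(e^{\mathrm i\omega})$ increases at rate at least $n_x/2$. That of $E$ increases at rate at least $n_x/2-D-1\ge M/4$. Equivalently,
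$$\operatorname{Im}(E'\bar E)\ge|E|^2/4 .\tag{A.2}$$
Put $r=\eta(1+\|K\|_\infty)$. For a box piece at $t=0$, (A.1) gives $|E-\lambda^2\ell_\nu|\le r$ and $|E'-\mathrm i|\le r$. Hence $|E|\le4(1+r)$ by (A.2). The largest box piece yields $\lambda^2\|K\|_\infty\le4+5r$, so $\|K\|_\infty\le9/\lambda^2$ and $r\le10\lambda^3$. Now (A.2) gives $\operatorname{Re}E\ge-r|E|$, so every box piece is at least $-O(\lambda)$. Therefore $\mathcal K\subset[-11,11]^d$. We work in this box from now on.

**Step 2: the minimum of $|E|$.** On band $\nu$, $E=e^{\mathrm it}-w(t/M)+O_*(\lambda)$. The main term has modulus at least $|t|/2$ for $|t|\le1$, and at least $1-e^{-c_w}$ for $|t|\ge1$. So $|E|\le\lambda$ is possible only in a band, with $t=O_*(\lambda)$. In this range, dropping the index $\nu$, Taylor expansion gives
$$\begin{aligned}E&=\mathrm i(t+\lambda\beta)+\lambda^2\ell+\lambda\gamma\beta t-(\tfrac12-c_w)t^2+O_*(\lambda^3)\\&=\lambda^2g+(t+\lambda\beta)\big(\mathrm i+O_*(\lambda)\big)+O_*(\lambda^3),\end{aligned}\tag{A.3}$$
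$$E'=\mathrm i-(1-2c_w)t+\lambda\gamma\beta+O_*(\lambda^2).\tag{A.4}$$
Thus $|E|\ge\lambda^2|g|-O_*(\lambda^3)$, and $E=\lambda^2g+O_*(\lambda^3)$ at $t=-\lambda\beta$. It follows that
$$\min_\omega|E|=\lambda^2\min_\nu|g_\nu|+O_*(\lambda^3).\tag{A.5}$$
If $K\in\mathcal K$, then (A.2) at $t=-\lambda\beta_\nu$ gives $g_\nu\ge-O_*(\lambda)$ for every $\nu$. In that case the right side of (A.5) is $\lambda^2G+O_*(\lambda^3)$.

Conversely, suppose $G(K)\ge\theta$. Treat the values $\ell_\nu,\beta_\nu$ as free parameters. Shrink each $\beta_\nu$ to zero, adjusting $\ell_\nu$ to keep $g_\nu$ fixed, and keep the rounding error fixed. The proof of (A.5) used only that these parameters are $O_*(1)$, so no root crosses the unit circle. At the end, $|f|\le1-\lambda^2\theta+O_*(\eta)<1$ on the circle. By Rouché's theorem all roots are then inside it. Hence $K\in\mathcal K$.

**Step 3: the cost.** Let $R_0=(zI-A_0)^{-1}$, so that $e_1^{\mathsf T}R_0=(z^{-1},\dots,z^{-n_x})$. Put $p=1+e_1^{\mathsf T}R_0a(K)=z^{-n_x}\chi_K(z)$. By the Sherman–Morrison formula, the closed-loop resolvent is $\Phi/p$, where
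$$\Phi=pR_0-R_0a(K)e_1^{\mathsf T}R_0,\qquad e_1^{\mathsf T}\Phi=e_1^{\mathsf T}R_0 .$$
Since $|p|=|E|$, we obtain $J=\max_\omega\|\Psi\|/|E|$ with
$$\Psi=\begin{bmatrix}\lambda^2n_x^{-1/2}e_1^{\mathsf T}\\ \eta I\\ \eta Ke_1^{\mathsf T}\end{bmatrix}\Phi\operatorname{diag}(z,\dots,z^{n_x}).$$
The first row of $\Psi$ is constant and has norm $\lambda^2$. The other rows, and their first two derivatives in $(K,\omega)$, are $O_*(\eta)$. So $\|\Psi\|=\lambda^2+O_*(\eta)$, and Step 2 gives $1/J=G+O_*(\lambda)$ on $\mathcal K$. This proves (i). It also bounds the resolvent by $O_*(\lambda^{-2})$ when $J\le200$.

**Step 4: derivatives.** Fix $K\in\mathcal K$ and a maximizing frequency. There $|E|=\lambda^2G+O_*(\lambda^3)$. By Step 2 the frequency lies in some band $\nu$, with
$$g_\nu\le G+O_*(\lambda),\qquad t=-\lambda\beta+O_*(\lambda^2).$$
Fix unit singular vectors $x,y$ attaining $\|\Psi\|$ at this point, and let $\psi=\operatorname{Re}(y^*\Psi x)$. Then $\psi/|E|$ is a smooth local minorant of $J$ that touches it at $(K,t)$. The first two derivatives of $\psi$ are $O_*(\eta)$.

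Let $\zeta=E/|E|$. Maximality in $t$ gives $\operatorname{Re}(\bar\zeta E')=O_*(\eta)$, while (A.2) gives $\operatorname{Im}(\bar\zeta E')\ge0$. Since $E'=\mathrm i+O_*(\lambda)$, we conclude that $\zeta=1+O_*(\lambda)$.

For $\|W\|\le1$, follow the path $s\mapsto(K+sW,\ t-s\lambda\beta(W))$. By (A.1) and (A.4), at $s=0$,
$$\begin{aligned}\partial_KE[W]&=\lambda^2\langle\nabla\ell,W\rangle+\lambda\beta(W)(\mathrm i-\lambda\gamma\beta)+O_*(\lambda^3)|W|_\nu+O(\eta),\\E'&=\mathrm i+\lambda\beta(\gamma+1-2c_w)+O_*(\lambda^2).\end{aligned}$$
Because $2\gamma+1-2c_w=-2\sigma$, this yields
$$\frac{dE}{ds}=\lambda^2\langle\nabla g_\nu,W\rangle+O_*(\lambda^3)|W|_\nu+O(\eta).$$
Using $d|E|/ds=\operatorname{Re}(\bar\zeta\,dE/ds)$, we get
$$\frac d{ds}\frac{|E|}\psi=\langle\nabla g_\nu,W\rangle+O_*(\lambda)|W|_\nu+O_*(\eta/\lambda^2).$$
If $J$ is differentiable at $K$, the left side equals $\langle\nabla(1/J),W\rangle$. This proves (ii).

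Along the same path, $dE/ds=O(P\lambda^2)$ and
$$\frac{d^2E}{ds^2}=\lambda^2\beta(W)^2E''-2\lambda\beta(W)\,\partial_KE'[W]=O(P\lambda^2).$$
If $J\le200$, then $|E|\ge\lambda^2/300$. The touching minorant $\psi/|E|$ therefore has first derivative $O(P)$ and second derivative $O(P^2)$. This holds at every point and in every direction. A continuous function on an interval with nonnegative lower symmetric second derivative is convex, so (iii) follows. $\square$

**Remark A.2 (identity weights).** Let $n_\nu$ be the value of $\|\Phi\|$ at $\omega_\nu$ when $\lambda=0$, so that $1\le n_\nu=O_*(1)$. Run the construction on the pieces $n_\nu g_\nu$, with $\sqrt\lambda=\theta\vartheta/(PM)^c$, $Q=I$ and $R=\lambda I$. Steps 1 and 2 are unchanged.

The left factor of $\Psi$ now consists of the blocks $I$ and $\sqrt\lambda Ke_1^{\mathsf T}$. Thus $1\le\|\Psi\|=O_*(1)$ everywhere, and $\|\Psi\|=n_\nu+O_*(\sqrt\lambda)$ when $t=O_*(\lambda)$. The first derivatives of $\psi$ are $O_*(\sqrt\lambda)$ in $K$ and $O_*(1)$ in $t$. In Step 4 this gives $\operatorname{Re}(\bar\zeta E')=O_*(\lambda^2)$ and $d\psi/ds=O_*(\sqrt\lambda)$. Hence (i) and (ii) hold with $\lambda^2J$ in place of $J$, and these are the only parts needed for hardness. Finally, (3) with factor $\lambda^{-1/2}$ makes $R=I$ and keeps $B$ bounded.

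### A.2 Proof of Theorem 3.2

Put $\mu=c_0\Lambda^{-4}$, where $c_0>0$ is a small absolute constant, and $\Gamma=200\Lambda^2/\mu^2$. Assign three entries $(X_j,Y_j,Z_j)$ of $K$ to each angle, and write
$$X_j+\mathrm iY_j=r_je^{\mathrm i\phi_j},\qquad U_j=Z_j-X_j^2,\qquad V_j=1-Z_j-Y_j^2 .$$
We use the box pieces, the *ring pieces* $5\pm\Gamma U_j$ and $5\pm\Gamma V_j$, and the *facets*
$$g_{a,\psi}=F_a(\psi)+\sum_{j\in I_a}\Big[\partial_jF_a(\psi)\,r_j\sin(\phi_j-\psi_j)+10\Lambda\big(1-r_j\cos(\phi_j-\psi_j)\big)\Big].$$
Here $\psi$ ranges over a grid that is a $\mu$-net of $\mathbb T^{I_a}$. Facets are affine in $K$, and there are polynomially many of them when $|I_a|=O(1)$.

**Values.** Suppose all ring pieces are at least $-1$. Since $r_j^2=1-U_j-V_j$, we have $|r_j-1|\le12/\Gamma$. Replacing every $r_j$ by $1$ changes a facet by at most $\mu^2$. Let $\Delta=\phi-\psi\in[-\pi,\pi]^{I_a}$. Taylor's theorem and the bounds $|\sin x-x|\le x^2/2$ and $2x^2/\pi^2\le1-\cos x\le x^2/2$ give
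$$\|\Delta\|^2-\mu^2\le g_{a,\psi}(K)-F_a(\phi)\le6\Lambda\|\Delta\|^2+\mu^2 .\tag{A.6}$$
In particular, $G(K)\le F(\phi)+7\Lambda\mu^2$. Thus $G\ge-\frac12$ implies $F(\phi)\ge-1$ and $G\le3.1$.

Call a piece *nearly active* if its value is at most $G+\mu^2$. Box pieces are at least $8$, so they are not nearly active. By (A.6), a nearly active facet has $F_a(\phi)\le4$ and $\|\Delta\|\le3\sqrt\Lambda\,\mu$.

**Directions.** Suppose $G(K)\ge-\frac12$ and $\phi(K)$ is mobile, with vector $u$. The triples $(\phi_j,U_j,V_j)$ are local coordinates. Move with velocities
$$\dot\phi_j=u_j,\qquad\dot U_j=-\mu s_j\operatorname{sign}U_j,\qquad\dot V_j=-\mu s_j\operatorname{sign}V_j .$$
Then $|\dot r_j|\le2\mu s_j$, and $\dot X_j,\dot Y_j,\dot Z_j$ are $O(s_j)$. A nearly active ring piece is below $5$, so it increases at rate $\Gamma\mu s_j$. A nearly active facet satisfies
$$\partial_{\phi_j}g_{a,\psi}=\partial_jF_a(\phi)+O(\Lambda^{3/2}\mu),\qquad|\partial_{r_j}g_{a,\psi}|\le11\Lambda\qquad(j\in I_a).$$
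It therefore increases at rate at least $\bar s_a/\Lambda-O(\Lambda^3\mu)\bar s_a\ge\bar s_a/(2\Lambda)$.

The seminorm $|\cdot|_\nu$ of the velocity is $O(\Gamma s_j)$ for a ring piece and $O(\Lambda^2\bar s_a)$ for a facet. Let $s_{\min}=\min_js_j$, and divide the velocity by $O(\sqrt q)$ to obtain $W$ with $\|W\|\le1$. For a suitable polynomial $P(\Lambda)\ge10^3\Lambda$, we then have
$$g_\nu(K)\le G(K)+1/P\quad\Longrightarrow\quad\langle\nabla g_\nu(K),W\rangle\ge(|W|_\nu+s_{\min})/P .\tag{A.7}$$
Enlarge $P$ so that it bounds the coefficients as in Lemma A.1, and so that all pieces are $P$-Lipschitz on $[-12,12]^d$. Apply that lemma with $\theta=1/(2P)$ and $\vartheta=s_{\min}/(2P)$. Statements 1 and 2 will also hold for any smaller $\theta$. Since $G\ge-\theta$ on $\mathcal K$, the map $\phi:\mathcal K\to\{F\ge-1\}$ is well defined and continuous, and $J\ge1/4$.

**Proof of Statement 1.** Let $K\in\mathcal K$ with $\phi(K)$ mobile, and take $W$ as above. Let $J$ be differentiable at $K'\in\mathbb B_{2\delta}(K)\cap\mathcal K$, and let $\nu$ be given by Lemma A.1(ii) at $K'$. Then
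$$g_\nu(K)\le G(K)+\theta+4P\delta\le G(K)+1/P,$$
and $|\langle\nabla g_\nu(K')-\nabla g_\nu(K),W\rangle|\le4P\delta|W|_\nu$. By (A.7),
$$\langle\nabla(1/J)(K'),W\rangle\ge\Big(\frac1P-4P\delta-\theta\Big)|W|_\nu+\frac{s_{\min}}P-\vartheta\ge\frac{s_{\min}}{2P}.$$
Hence $\langle\nabla J(K'),W\rangle\le-s_{\min}/(32P)=-2\epsilon$. This inequality passes to limits and convex hulls, so it holds throughout $\partial_\delta J(K)$. Thus $K$ is not $(\delta,\epsilon)$-stationary.

**Proof of Statements 2 and 3.** At the gain with angles $\phi^0$ and $U=V=0$, (A.6) gives $G\ge2-\mu^2$. Choose a nearby rational $K^0$ with $G(K^0)\ge3/2$. Then $K^0\in\mathcal K$ and $J(K^0)\le1$. If $J(K)\le100$ and $\|K'-K\|\le\delta$, then $G(K')\ge\theta$ and
$$1/J(K')\ge1/J(K)-2\theta-P\delta\ge1/(2J(K)).$$
So $\delta$ is admissible. The remaining claims follow directly from Lemma A.1. $\square$

### A.3 Proof of Theorem 3.3

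We may assume $\epsilon\le L$, since otherwise $K^0$ is stationary. We use the following consequence of [8, Section 4.3], applied to an epigraph. A Lipschitz convex function on a ball can be minimized to accuracy $\tau$ from approximate values on that ball, deterministically and in time polynomial in the dimension, the encoding length of the data, and $\log(1/\tau)$.

**Approximate subgradients.** Suppose $J(K)\le J(K^0)$, and put $h=\delta/4$. Given $K'\in\mathbb B_h(K)$ and $0<\xi\le h$, let $\mu=\min\{1/(2\rho),\xi/(4L)\}$. The function $J+\|\cdot-K'\|^2/(2\mu)$ is strongly convex on $\mathbb B_\xi(K')$. Its minimizer $\tilde K$ lies within $2\mu L\le\xi/2$ of $K'$, so
$$\tilde g=(K'-\tilde K)/\mu\in\partial J(\tilde K)\subset\partial_\delta J(K).$$
By strong convexity and the quoted result, we can compute $g$ with $\|g-\tilde g\|\le\xi$ in polynomial time.

**One iteration.** Run the central-cut ellipsoid method [8, Section 3.2] over directions $u$, starting from the unit ball. Cut off any center outside that ball. At any other center $u$, estimate $J(K)-J(K-hu)$. Either certify that it is at least $h\epsilon/8$ and move to $K-hu$, or certify that it is at most $h\epsilon/4$.

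In the second case, bisect $[0,h]$ repeatedly, keeping the half on which $J(K-su)$ has the larger estimated increment. Stop at an interval $[s-\sigma,s]$ with $\sigma\le\epsilon/(100\rho)$. With sufficiently accurate values, $K'=K-su$ satisfies $J(K'+\sigma u)-J(K')\le\sigma\epsilon/3$. Compute $g$ at $K'$ with $\xi=\min\{\sigma,1\}\epsilon/(100L)$. Weak convexity gives
$$\sigma\langle\tilde g,u\rangle\le\sigma\epsilon/3+2L\xi+\rho(\sigma+\xi)^2/2,$$
so $\langle g,u\rangle\le0.4\epsilon$. If $g=0$, then $K$ is stationary. Otherwise keep the half-space $\{u':\langle g,u'-u\rangle\ge0\}$.

Suppose $K$ is not $(\delta,\epsilon)$-stationary. Then some unit vector $u^*$ satisfies $\langle H,u^*\rangle>\epsilon$ for all $H\in\partial_\delta J(K)$. Every $u'\in\mathbb B_{\epsilon/(4L)}(\frac34u^*)$ has $\|u'\|\le1$ and $\langle g,u'\rangle\ge0.49\epsilon$, so this ball survives every cut. By the volume bound for the ellipsoid method, a move occurs within $O(d^2\log(4L/\epsilon))$ cuts. If none occurs, we output $K$.

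There are at most $32J(K^0)/(\delta\epsilon)$ moves. The ellipsoid centers are rounded to a fixed polynomial number of bits, so all iterates lie on one grid. All queries lie in $\mathbb B_{\delta/2}(K)$ for the current iterate $K$. This proves the claims about the algorithm.

**Membership in PLS.** Given the model, $J$ can be approximated in polynomial time by bisection. Indeed, testing $J<\gamma$ amounts to a definiteness test at $z=1$ and a test for zeros of a determinant on the unit circle.

The function $|\det(e^{\mathrm i\omega}I-A+BK^0C)|^2$ is a positive rational polynomial in $\cos\omega$. Its minimum is an algebraic number of polynomial degree and bit size, so $\log J(K^0)$ is polynomially bounded. On $\{J\le\gamma\}$, the resolvent has norm at most $\gamma\lambda_{\min}(Q)^{-1/2}$. The first impulse-response coefficient gives $\|KC\|\le\gamma\lambda_{\min}(R)^{-1/2}$, which bounds $K$.

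Now $J$ is the maximum, over $|z|=1$ and unit vectors $x,y$, of
$$\operatorname{Re}\,y^*\begin{bmatrix}Q^{1/2}\\R^{1/2}KC\end{bmatrix}(zI-A+BKC)^{-1}x .$$
Differentiating twice in $K$ yields values of $L$ and $\rho$ of polynomial bit length. Decrease $\delta$, if necessary, to a rational below $J(K^0)/(2L)$. This makes it admissible and only strengthens the stationarity requirement.

Take the grid points in a box containing $\{J\le J(K^0)\}$ as the strings of a LocalOpt instance. Fix a deterministic estimate $\hat J$ of accuracy $h\epsilon/100$. Call a point valid if it is $K^0$, or if it is stabilizing and $\hat J\le\hat J(K^0)-h\epsilon/16$. Map each valid point to its next iterate, or to itself if it is output, and use an integer rescaling of $-\hat J$ as the potential. Map invalid points to $K^0$, and give them a potential below that of every valid point. Each move preserves validity and raises the potential, so every solution is $(\delta,\epsilon)$-stationary. $\square$

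### A.4 Proof of Theorem 3.4 and its corollaries

Membership was proved above. For hardness we build a landscape from constraint functions $c_a$. Call a point *feasible* if all $c_a\ge-0.01$, and call a constraint *tight* if $c_a\le0.01$.

**Wheels.** Let $m=\lceil\log_2T\rceil+5$. The wheels are angles $\phi_0,\dots,\phi_m$ with scales $s_j=2^{-j}$. Put $\xi_j=\phi_{j-1}-2\phi_j$, and impose the *gear* constraints
$$1-10^4(1-\cos\xi_j),\qquad1\le j\le m .$$
At a feasible point we may take $|\xi_j|\le0.02$. There is then a number $\Theta$ such that, modulo $2\pi$,
$$\phi_0=\Theta,\qquad|\phi_j-2^{-j}\Theta|\le0.02\quad(1\le j\le m).\tag{A.8}$$
Indeed, if $\Theta$ works up to index $j-1$, then $\phi_j$ is within $0.02$ of exactly one of $2^{-j}\Theta$ and $2^{-j}\Theta+\pi$. In the second case, add $2^j\pi$ to $\Theta$. This also shows that $\Theta$ is unique modulo $2^{m+1}\pi$ and depends continuously on the point.

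For $p\in\{0,1\}$, define the *count* $N_p\in\{0,\dots,2^m-1\}$ and the *phase* $\tau_p\in[0,1)$ by
$$\Theta+p\pi\equiv2\pi(N_p+\tau_p)\pmod{2^{m+1}\pi}.$$
The phases depend only on $\phi_0$, and they differ by $1/2$.

**Wires.** A wire is an angle $y$ of scale $1$, with value $x=2\sin y$. Let $h(s)=3s^2-2s^3$ on $[0,1]$, extended by constants. Put $\operatorname{sat}(x)=2h(2x+\frac12)-1$, which equals $\operatorname{sign}x$ for $|x|\ge\frac14$.

There are two banks of wires, indexed by $p$. Bank $p$ has $n$ *register* wires, whose signs form a string $v_p$, and an ordered list of $n_g$ *gate* wires. Every wire has a *target* $f\in[-1,1]$.

- The first $m$ gates, with values $x_1,\dots,x_m$, read the count. With $\phi_j^p=\phi_j+2^{-j}p\pi$, their targets are
$$f_1=\operatorname{sat}(\sin\phi^p_1),\qquad f_j=\operatorname{sat}\big(\sin(\phi_j^p+\tfrac\pi4\operatorname{sat}x_{j-1})\big).$$
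- The remaining gates form a circuit of fan-in two. It computes $\mathsf S(v_p)$ and a wire $x^{\rm ok}$ that is positive exactly when $\mathsf V(v_p)\ge N_p$. Each target is the multilinear extension of the gate, evaluated at the saturated values of its inputs.
- The target of a register wire is the saturated value of the corresponding output of $\mathsf S$ in the other bank.

**Signals.** Each bank has a link signal, a latch signal, a check signal, and one signal for each gate. They are functions of its phase, with values in $[0,1]$, and they vanish outside $[0.1,0.9]$. Divide each of $[0.1,0.2]$ and $[0.8,0.9]$ into $n_g+4$ equal slots. At most one signal changes per slot, with profile $h$ or $1-h$, in the following order.

- In $[0.1,0.2]$: the link rises, the latch rises, gates $1,\dots,n_g$ rise, the check rises, and the link falls.
- In $[0.8,0.9]$: the check falls, gates $n_g,\dots,1$ fall, and the latch falls.

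A bank is *holding* when its phase is in $[0.2,0.8]$. Some bank is always holding. When the link of one bank is positive, the other bank is holding.

**Constraints.** Besides the gears, we impose the following. In a drive constraint, $e$ is the link signal for a register wire and the gate's own signal for a gate wire.

| Name | Function | Imposed on |
|---|---|---|
| wall | $2-x^2$ | every wire |
| drive | $fx+2-3e$ | every wire |
| latch | $x^2+1-\frac54e^{\rm latch}$ | every register wire |
| check | $\operatorname{sat}(x^{\rm ok})+2-2e^{\rm check}$ | each bank |

The landscape is $F_0=2+\sin\phi_m$ and $F_a=400c_a$. Each function depends on at most four angles and satisfies the bounds of Definition 3.1 with $\Lambda=\operatorname{poly}(|\mathcal I|)$. If $F\ge-1$, the point is feasible. If $F_a\le4$ with $a\ge1$, the constraint is tight.

For $\phi^0$, take $\phi_j=2^{-j}\pi$ for the wheels. Give bank $0$ the register $v^0$ and the corresponding gate signs for $N_0=0$, with all magnitudes $1.2$. Set the wires of bank $1$ to zero. Then all $c_a\ge0.2$, so $F(\phi^0)\ge2$.

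**Lemma A.3.** *At a feasible point, a target whose signal is positive is locally constant and equals its intended Boolean value. If the signal is $1$, then $fx\ge0.99$. A holding bank satisfies $\mathsf V(v_p)\ge N_p$.*

*Proof.* If a gate signal is positive, then the latch and all earlier gate signals equal $1$. The latch gives $|x|\ge0.48$ on the register. We argue by induction along the gates. Once a target is $\pm1$ and its signal is $1$, the drive gives $fx\ge0.99$. So all wire inputs of the next gate are strictly saturated, which settles the Boolean gates.

For the reading gates, write $N_p=\sum_{j=1}^m b_j2^{j-1}$. The intended values are $(-1)^{b_j}$. By (A.8), $\phi_1^p$ is within $0.02$ of $\pi b_1+\pi\tau_p$, and $\tau_p\in[0.1,0.9]$. Hence $(-1)^{b_1}\sin\phi_1^p>0.28$. For $j\ge2$, the angle $\phi_j^p$ is within $0.02$ of the interval $\pi b_j+\frac\pi2b_{j-1}+[0,\frac\pi2]$. Hence
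$$(-1)^{b_j}\sin\big(\phi_j^p+\tfrac\pi4(-1)^{b_{j-1}}\big)>0.6 .$$
The claim for register targets follows because the other bank is holding. Finally, a check signal equal to $1$ forces $x^{\rm ok}>0$. $\square$

Since $N_p\le T$ for a holding bank, $\Theta$ has a continuous representative in $[-\pi,2\pi(T+1)]$ on the feasible set. In particular, $\cos\phi_m\ge0.9$ there.

**Lemma A.4.** *If a feasible point is not mobile, then $v_0=v_1$ is a solution of $\mathcal I$, and $\Theta\ge2\pi\mathsf V(v_0)+1.2\pi$.*

*Proof.* We choose velocities that increase $F_0$ and all tight constraints, and identify the only case in which this fails.

Set $u_0=2\pi/(10(n_g+4))$, so that a slot takes unit time. Signals then satisfy $|\dot e|\le1.5$, and a falling signal with $e\in[0.1,0.9]$ has $\dot e\le-0.9$. For the other wheels, set
$$u_j=\frac{u_{j-1}}2\Big(1+\frac{\operatorname{sign}\xi_j}{2m}\Big).$$
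Then $2^ju_j/u_0\in[\frac12,2]$. A tight gear has $|\sin\xi_j|\ge0.01$, so it increases at rate at least $50u_{j-1}/m$. The function $F_0$ increases at rate at least $0.9u_m$.

The walls give $|x|\le1.42$, so a drive with signal zero is not tight. By Lemma A.3, a tight drive therefore has a locally constant target $f=\pm1$. We choose the velocity of each wire in one of three ways.

*(a) Its latch is tight.* Take $\dot x=x$. Here $x^2\le0.26$ and $e^{\rm latch}\ge0.79$. So the wall is not tight and the link signal is below $1$. By the schedule, the link has begun to fall, and the latch signal is not rising. The latch constraint changes at rate $2x^2-\frac54\dot e^{\rm latch}$. If $e^{\rm latch}\ge0.9$, then $x^2\ge0.11$ and this rate is at least $0.2$. Otherwise it is at least $1$.

If the drive is also tight, then the link signal is positive, so $e^{\rm latch}=1$ and $0.48\le|x|\le0.51$. The link signal then lies in $[0.49,0.84]$ and is falling. The drive increases at rate at least $2.7-0.51$.

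*(b) Case (a) does not apply, and its drive is tight.* Take $\dot x=6f$. The drive increases at rate at least $1.5$. Tightness gives $fx\le1.01$. If the wall is also tight, then $fx\le-1.41$, and the wall increases at rate $-12fx>16$.

*(c) Otherwise.* Take $\dot x=-x$. A tight wall increases at rate $2x^2>3$.

In every case $|\dot y|\le5$.

It remains to treat a tight check, say in bank $p$. Tightness forces $\mathsf V(v_p)<N_p$ and $|e^{\rm check}-\frac12|\le0.005$. If the signal is falling, the constraint increases at rate at least $1.8$. So if no tight check is rising, dividing all velocities by $5$ shows that the point is mobile, for a large enough polynomial $\Lambda$.

Suppose the signal is rising. Then the link equals $1$, so $v_p=\mathsf S(v_{1-p})$. The other bank is holding, and $N_p\in\{N_{1-p},N_{1-p}+1\}$. Hence
$$\mathsf V(\mathsf S(v_{1-p}))\le N_p-1\le N_{1-p}\le\mathsf V(v_{1-p}).$$
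So $v_{1-p}$ is a solution, and $v_p=v_{1-p}$. Finally,
$$\Theta\ge2\pi(N_p+0.1)-\pi\ge2\pi\mathsf V(v_p)+1.2\pi .\qquad\square$$

Now apply Theorem 3.2. Since $\min_js_j=2^{-m}\ge1/(64T)$, the parameters have the stated sizes.

**Proof of Statement 1.** At a $(\delta,\epsilon)$-stationary gain $K$, the point $\phi(K)$ is feasible and not mobile. By Lemma A.4, $v_0$ is a solution. Its bits are the signs of the entries $Y_j$ that belong to the register of bank $0$.

**Proof of Statement 2.** Let $\tau^*$ be the phase at which the link begins to fall. The two closed sets $\{\tau_p\in[\tau^*,\tau^*+\frac12]\}$ cover the feasible set. On the $p$-th set, the latch of bank $p$ equals $1$, so $v_p$ is locally constant. Where the sets meet, one register is the successor of the other, so $\operatorname{end}(v_0)=\operatorname{end}(v_1)$.

The values $\operatorname{end}(v_p)$ therefore define a locally constant function on the feasible set. It equals $\operatorname{end}(v^0)$ at $\phi^0$. It has the same value at $\phi(K^0)$, which is joined to $\phi^0$ by a short feasible arc. By continuity of $\phi$, it has this value over the whole component of $K^0$. At a stationary gain it equals $v_0$, by Lemma A.4. $\square$

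**Proof of Corollary 3.5.** On the instance of Theorem 3.4, the algorithm runs in time $T^\beta\operatorname{poly}(|\mathcal I|)$. After the substitution (3) with $c=T$, it runs in time $T^\alpha\operatorname{poly}(|\mathcal I|)$. $\square$

**Proof of Corollary 3.6.** Read strings as integers, and take $v^0=0$, $\mathsf V(v)=\min\{v,T\}$, and $\mathsf S(v)=v+1$ for $v<T$, with all other strings fixed. By Statement 2 and Lemma A.4, any path in $\mathcal K$ from $K^0$ to a stationary gain increases $\Theta$ by at least $2\pi T$. But $\Theta$ is a continuous polar angle of $(X_0,Y_0)\ne0$, so it changes by less than $\pi$ along each segment. $\square$

### A.5 Proof of Theorem 4.1

**A hard search problem.** Take $n=\lceil\log_2(4T^2)\rceil$. Let $w_1=v^0$, and extend it to a uniformly random sequence $w_1,\dots,w_T$ of distinct strings. Put $\mathsf V(w_l)=l$ and $\mathsf S(w_l)=w_{\min\{l+1,T\}}$. For all other strings, put $\mathsf V=0$ and $\mathsf S=w_1$. The only solution is $w_T$.

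Consider an algorithm making at most $T-2$ queries to $(\mathsf S,\mathsf V)$. Querying the last revealed path vertex reveals one more. To output $w_T$, the algorithm must therefore hit an unrevealed path vertex, either in a query or in its output. Until this happens, each attempt succeeds with conditional probability at most $T/(2^n-2T)$. The total success probability is at most $T(T-1)/(2^n-2T)<1/2$.

**The plants.** Use the machine of Section A.4, but compute each bit of $\mathsf S(v_p)$, and the bit $x^{\rm ok}$, by a single gate of large fan-in. The multilinear extension of a $\pm1$-valued function has first and second partial derivatives bounded by $1$ on the cube. Hence $q=O(\log T)$, and one value $\Lambda=\operatorname{polylog}T$ serves all instances. Lemmas A.3 and A.4 are unchanged.

Apply the construction of Section A.2 with $\theta\le\min\{1/(2P),\kappa^3\}$. Statements 1 and 2 of Theorem 3.2 give the required parameters. By Lemma A.1(i),
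$$\hat J(K)=1/\max\{G(K),\kappa\}$$
differs from $\min\{J(K),1/\kappa\}$ by at most $\theta/\kappa^2$. It is therefore a $\kappa$-oracle.

**Simulating the oracle.** We claim that $\hat J(K)$ is determined by two queries to $(\mathsf S,\mathsf V)$. If a ring piece is negative, then $G<0$. Otherwise (A.6) holds. If a wall or latch constraint is below $-0.01$ at $\phi=\phi(K)$, then again $G<0$. In both cases $\hat J=1/\kappa$.

In the remaining case, only the drives $F_a$ of the large gates depend on the instance. If the signal of such a gate is zero at $\phi$, then $F_a(\phi)\ge200$, and by (A.6) its facets do not attain $G$. If the signal is positive, its register wires have $|x|\ge0.48$. Within distance $0.1$ of $\phi$, the function $F_a$ is then determined by $\mathsf S(v_p)$ and $\mathsf V(v_p)$. By (A.6), its smallest facet has $\|\Delta\|\le3\sqrt\Lambda\,\mu<0.1$. So queries at $v_0$ and $v_1$ determine $G(K)$.

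One further query determines $K^0$, and every $(\delta,\epsilon)$-stationary gain reveals $w_T$. An algorithm with $k$ cost queries thus yields a search algorithm with $2k+1$ queries. Success with probability at least $1/2$ requires $2k+1\ge T-1$, that is, $k\ge T/2-1$. $\square$
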